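# Order-Free Moment and Tail Inequalities for Nonnegative Cross-Product Averages

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We prove moment and tail inequalities for the cross-product average of a nonnegative function, with constants that do not depend on the number of sampled tables. Every moment of order $\beta\ge2$ is bounded in terms of the conditional mean of the estimator, given one join result, at roughly $2/\beta$ times the sample size. The factor $2/\beta$ is asymptotically best possible. This yields an inequality of Hoeffding type in which the range of the function is replaced by a parameter that can be exponentially smaller. We also show that, for sampling with replacement, accuracy at a single sample size already forces such an inequality. If the mean relative error is small and $\alpha<1$ is fixed, then after a small part of the join is discarded, $R$ times as many observations give a bounded moment of order $\alpha R$, for every $R\ge2/\alpha$. No order above $R$ can be guaranteed. For homogeneous joins nothing need be discarded. Parallel results hold for polynomials of any degree with nonnegative coefficients in independent Bernoulli variables.

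**Keywords:** Hoeffding inequality, cross-product average, polynomial concentration, join-selectivity estimation, online aggregation

## 1. Introduction and Summary

Let $\Lambda_1,\dots,\Lambda_K$ be finite sets, which we call tables, and let $v$ be a nonnegative function on $\Lambda=\Lambda_1\times\cdots\times\Lambda_K$. For a function $f$ on $\Lambda$, write $E[f]$ for its average. Selectivities and nonnegative sums over joins can be expressed as means
$$\mu=E[v],$$
and we assume that $\mu>0$. Draw $X_{k,1},\dots,X_{k,n_k}$ uniformly with replacement from $\Lambda_k$, independently for each $k$. The *cross-product average*
$$Y_{\mathbf n}=Y_{\mathbf n}(v)=\frac1{n_1\cdots n_K}\sum_{i_1=1}^{n_1}\cdots\sum_{i_K=1}^{n_K}v(X_{1,i_1},\dots,X_{K,i_K})$$
is an unbiased estimator of $\mu$. We write $Y_n$ when every $n_k$ equals $n$. Extending Hoeffding [9], Haas [7] shows that if $v\le b$, then
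$$P\{|Y_{\mathbf n}-\mu|\ge t\}\le2\exp\Big(-2t^2\min_kn_k/b^2\Big).\tag{1.1}$$
He also shows that sampling without replacement does not increase $E[f(Y_{\mathbf n})]$ for any convex $f$. See [2] for recent bounds of this kind for finite-population U-statistics.

The bound (1.1) does not involve $K$. It says nothing about relative error, however, until the sample size reaches order $(b/\mu)^2$, and for a join $b/\mu$ typically grows exponentially in $K$. The inequalities of Kim and Vu [14], Giné, Latała, and Zinn [6], and Schudy and Sviridenko [17] replace the range by conditional means, but their constants grow at least exponentially in $K$.

Below we obtain inequalities that use conditional means and remain free of $K$. We also determine how many moments can be guaranteed when a sample size that already works is multiplied by $R$. The rest of this section states the results. Sections 2 and 3 apply them to selectivity estimation and online aggregation, and the proofs are in Section 4.

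### 1.1. Moments

For $\rho\in[0,1]^K$ and $x\in\Lambda$, form a random point by keeping the $k$th coordinate of $x$ with probability $\rho_k$ and otherwise redrawing it uniformly, independently for each $k$. Let $T_\rho v(x)$ be the expected value of $v$ at this point. When $\rho_k=1/m_k$ for integers $m_k$,
$$T_\rho v(x)=E[Y_{\mathbf m}\mid X_{1,1}=x_1,\dots,X_{K,1}=x_K]\qquad\text{and}\qquad E[Y_{\mathbf m}^2]=E[v\,T_\rho v].$$
Define the *effective range*
$$\lambda(\rho)=\lambda_v(\rho)=\max_g\frac{E[gv\,T_\rho(gv)]}{E[g^2v]},\tag{1.2}$$
where $g$ runs over real functions with $E[g^2v]>0$. This is the largest eigenvalue of the map $g\mapsto T_\rho(gv)$ on the support of $v$. The map has a nonnegative matrix, so
$$\lambda(\rho)\le\max\{T_\rho v(x):v(x)>0\}.\tag{1.3}$$
The effective range equals $\max v$ at $\rho=(1,\dots,1)$ and equals $\mu$ at $\rho=0$.

**Theorem 1.** *Let $\beta\ge2$ be real, and set $\rho_k=1-(1-1/n_k)^{\beta/2}$. Then*
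$$E[Y_{\mathbf n}^\beta]\le E\big[v\,(T_\rho v)^{\beta-1}\big]\tag{1.4}$$
*and*
$$E[Y_{\mathbf n}^\beta]\le\mu\,\lambda(\rho)^{\beta-1}.\tag{1.5}$$

Equality holds in (1.4) when $\beta=2$. We have $\rho_k\le\beta/(2n_k)$, and the factor $\beta/2$ cannot be lowered. To see this, take $K=1$ and $v=1\pm\epsilon$ with equal frequencies. Comparing the terms of order $\epsilon^2$ shows that (1.4) requires $\rho+(\beta-2)\rho^2/2\ge\beta/(2n)$. For $K=1$ and an indicator function $v$, (1.4) implies Ahle's bound $E[(Y_n/\mu)^\beta]\le(1+\beta/(2n\mu))^\beta$ for binomial moments [1].

The usual moment method, as in Janson, Oleszkiewicz, and Ruciński [10], bounds an integer moment by conditioning on the worst combination of $\beta-1$ join results. Theorem 1 conditions on a single result and averages over it.

### 1.2. Tails

Write $\|Z\|_\beta=E[Z^\beta]^{1/\beta}$.

**Theorem 2.** *Let $\rho\in(0,1]^K$ and $r\ge1$, and let $b>\mu$ satisfy $b\ge\lambda(\rho)$. If $n_k\ge r/\rho_k$ for all $k$, then*
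$$\|Y_{\mathbf n}\|_\beta\le\mu+\frac{\beta(b-\mu)}{2r}\qquad\text{for }0<\beta\le2r.\tag{1.6}$$
*Consequently $P\{Y_{\mathbf n}\ge y\}\le(b/y)^{2r}$ for $y>0$, and*
$$P\{Y_{\mathbf n}-\mu\ge t\}\le\exp\left(-\frac{rt^2}{2(b-\mu)(\mu+3t/4)}\right)\qquad\text{for }0<t\le2(b-\mu).\tag{1.7}$$

The bound (1.7) has the form familiar for an average of $r$ independent observations in $[0,b]$, although $v$ may greatly exceed $b$.

The choice of $\rho$ interpolates between Hoeffding's setting and the central limit theorem. Take $\rho_k=1/m$, $b=\lambda(\rho)$, and $r=n/m$, so that the variance parameter in (1.7) is $m\mu(\lambda(\rho)-\mu)/n$. At $m=1$, only the range of $v$ is used. As $m\to\infty$, the quantity $m\mu(\lambda(\rho)-\mu)$ decreases to $\lim_n n\operatorname{Var}[Y_n]$; see the end of the proof of Theorem 2.

The lower tail needs only Hoeffding's blocking argument. Suppose in addition that $r$ and each $m_k=1/\rho_k$ are integers. Then $Y_{\mathbf n}$ is the conditional expectation, given the unordered samples, of an average of $r$ independent copies of $Y_{\mathbf m}$. Since $E[Y_{\mathbf m}^2]\le\mu b$ and $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we get $E[e^{-hY_{\mathbf n}}]\le\exp(-h\mu+h^2\mu b/(2r))$ for $h\ge0$. Hence
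$$P\{\mu-Y_{\mathbf n}\ge t\}\le e^{-rt^2/(2\mu b)}\qquad\text{for }t>0.\tag{1.8}$$

### 1.3. From One Sample Size to All Larger Ones

An estimator can be accurate and still have enormous moments, because of rare join results that contribute little to $\mu$. The next theorem shows that such results are the only obstacle. Call $v$ *homogeneous* if any point of its support can be carried to any other by permutations of the individual tables that preserve $v$. A join defined by linear equations over a finite abelian group is an example.

**Theorem 3.** *Fix sample sizes $\mathbf m$ and $\alpha\in(0,1)$, and set $\rho_k=\alpha/(2m_k)$.*

(a) *For each $b>\mu$ there is a function $w$ with $0\le w\le v$ such that $\lambda_w(\rho)\le b$ and*
$$\mu-E[w]\le\frac{c\mu}b+\frac{E[(Y_{\mathbf m}-c)_+]}{1-\alpha}\qquad\text{for all }c>0.\tag{1.9}$$
*Whenever $R\ge2/\alpha$ and $n_k\ge Rm_k$ for all $k$, Theorem 2 applies to this same $w$ with $r=\alpha R/2$. In particular,*
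$$\|Y_{\mathbf n}(w)\|_{\alpha R}\le b\qquad\text{and}\qquad P\{Y_{\mathbf n}(w)\ge y\}\le(b/y)^{\alpha R}.\tag{1.10}$$

(b) *If $v$ is homogeneous, then $\lambda_v(\rho)\le\mu\,E[(Y_{\mathbf m}/\mu)^\alpha]^{-1/(1-\alpha)}$.*

For example, if $E|Y_{\mathbf m}-\mu|\le\eta\mu$, then the choice $c=\mu$ shows that the discarded fraction of $\mu$ is at most $\mu/b+\eta/(2-2\alpha)$. The exponent in (1.10) can be taken arbitrarily close to $R$, and it cannot exceed $R$.

**Theorem 4.** *Let $\beta>R\ge1$ and $\eta,C>0$. There exist $K$, $v$, and $m$ such that $E|Y_m-\mu|\le\eta\mu$, while*
$$\|Y_{\lceil Rm\rceil}(w)\|_\beta\ge C\mu$$
*for every $w$ with $0\le w\le v$ and $E[w]\ge\mu/2$.*

Together with Theorem 3, this shows that the range $\beta\le2r$ in Theorem 2 cannot be enlarged by any constant factor. The same relation between oversampling and moments appears in Kahane's theory of logarithmically correlated multiplicative chaos [11].

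The closest general results known to us are the global hypercontractive inequalities of Keevash, Lifshitz, Long, and Minzer [12] and Keller, Lifshitz, and Marcus [13]. These are also free of the degree, and they allow signed functions. They require second moments of restrictions of the function, and they give up a constant factor in the noise rate. In our setting such a loss would change the power of $y$ in (1.10). Theorem 3 requires no second moment at all.

### 1.4. Bernoulli Sampling

For fixed sample sizes, Theorem 3 does not cover the range $1<R\le2$. Under Bernoulli sampling we can treat this range as well.

Let $\xi_1,\dots,\xi_K$ be independent indicators with means $\pi_i\in(0,1)$ and odds $o_i=\pi_i/(1-\pi_i)$. Given weights $v(x)\ge0$ for $x\subseteq\{1,\dots,K\}$, with sum $\mu>0$, set
$$B_{\mathbf o}=B_{\mathbf o}(v)=\sum_xv(x)\prod_{i\in x}\frac{\xi_i}{\pi_i}.$$
Every polynomial in the $\xi_i$ with nonnegative coefficients has this form. Here we call $v$ homogeneous if the permutations of $\{1,\dots,K\}$ that preserve $v$ and $\mathbf o$ act transitively on the support of $v$.

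**Theorem 5.** (a) *For $\beta\ge2$,*
$$E[B_{\mathbf o}^\beta]\le\sum_xv(x)\Bigg(\sum_yv(y)\prod_{i\in x\cap y}\Big(1+\frac\beta{2o_i}\Big)\Bigg)^{\beta-1}.$$

(b) *For $0<\alpha<1<\beta$ and $b>0$, there are weights $0\le w\le v$ such that $E[B_{\beta\mathbf o/\alpha}(w)^\beta]\le\mu b^{\beta-1}$ and*
$$\mu-\sum_xw(x)\le\frac{c\mu}b+\frac{E[(B_{\mathbf o}-c)_+]}{1-\alpha}\qquad\text{for all }c>0.$$

(c) *If $v$ is homogeneous, then $\frac1{\gamma-1}\ln E[(B_{\gamma\mathbf o}/\mu)^\gamma]$ is a nonincreasing function of $\gamma\in(0,\infty)\setminus\{1\}$.*

Part (c) applies to the number $N$ of copies of an arbitrary graph, of any size, in a binomial random graph. If $E[N^2]\le A\,E[N]^2$ at one edge probability, then multiplying the edge odds by $r\ge1$ gives
$$P\{N\ge yE[N]\}\le A^{2r-1}y^{-2r}.$$
Our optimality statements concern worst cases. For a fixed small graph, the specialized bounds in [10] can be much stronger.

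## 2. Application to Join-Selectivity Estimation

Let $v$ indicate whether $K$ rows join, so that $\mu$ is the selectivity. Suppose that $\mu$ is wanted to within $\pm\epsilon\mu$ with probability $p$, where $0<\epsilon\le1$. Haas [7] uses (1.1) to cap the number of steps in the sequential procedure of [8]. For this relative precision, the cap is about $(2\epsilon^2\mu^2)^{-1}\ln(2/(1-p))$.

Suppose instead that we know an integer $m$ with $\lambda(1/m,\dots,1/m)\le2\mu$. By (1.7) and (1.8), the precision is attained after
$$n_0=m\left\lceil\frac4{\epsilon^2}\ln\frac2{1-p}\right\rceil\tag{2.1}$$
steps.

As an illustration, consider a chain of $K$ tables with $M$ rows each. Assume that every row joins with exactly $d$ rows of each adjacent table, and that $D=M/d\ge2$. Then $\mu=D^{1-K}$, so the cap from (1.1) is proportional to $D^{2K-2}$.

A random join result is a Markov chain with uniform marginals, and its transition probabilities over one or more steps are at most $1/d$. The conditional mean of $v$ given any $j\ge1$ coordinates is therefore at most $\mu D^{j-1}$. With $\rho_k=1/m$, this gives
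$$T_\rho v\le\mu\big(1+(e^{KD/m}-1)/D\big).$$
By (1.3), we may take $m=\lceil KD\rceil$ in (2.1). The cap is now linear in $K$.

For a homogeneous join, the smallest useful sample size supplies a cap of the same form. Let $m^*$ be the least $m$ with $P\{Y_m\ge\mu/2\}\ge1/2$. No smaller fixed sample size meets the precision requirement when $\epsilon\le1/2\le p$. Theorem 3(b) with $\alpha=1/2$ gives $\lambda(\rho)\le8\mu$ at $\rho_k=1/(4m^*)$. Hence
$$4m^*\left\lceil\frac{25}{\epsilon^2}\ln\frac2{1-p}\right\rceil$$
steps suffice, whatever the selectivity and the number of tables.

## 3. Application to Online Aggregation

An online system reads tables in random order and reports an interval as it goes. Fix integers $m_k$, set $\rho_k=1/m_k$, and suppose that a bound $b\ge\lambda(\rho)$ is known. By (1.3), such a bound can be computed from bounds on the conditional means of $v$, such as fan-out statistics. Let $r\ge\frac32\ln(2/(1-p))$ be an integer, and set
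$$c=\frac{2b}r\ln\frac2{1-p}.$$
Consider a fixed nondecreasing schedule of sample sizes that begins with $n_k\ge rm_k$. We claim that, with probability at least $p$,
$$Y_{\mathbf n}-\sqrt{cY_{\mathbf n}}\le\mu\le Y_{\mathbf n}+\sqrt{cY_{\mathbf n}}+c\tag{3.1}$$
at all points of the schedule simultaneously. Sampling may be with or without replacement.

The estimates along the schedule form a reverse martingale. By Doob's inequality, (1.7) and (1.8) hold for their supremum and infimum, respectively. (When the proof of (1.7) uses an order $\beta<1$, use $P\{\sup Y_{\mathbf n}\ge y\}\le\mu/y\le(\mu/y)^\beta$ for $y\ge\mu$.) The convex comparison in [7] transfers the required moment bounds to sampling without replacement.

Now apply (1.7) with $b+\mu$ in place of $b$, at the positive root of $t^2=c(\mu+t)$. This root is at most $2b$, because $c\le4b/3$ and $\mu\le b$. Thus the left inequality in (3.1) fails with probability at most $(1-p)/2$. By (1.8), the inequality $\mu-Y_{\mathbf n}\le\sqrt{c\mu}$ also fails with probability at most $(1-p)/2$, and it implies the right inequality in (3.1).

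The largest eigenvalue of a nonnegative matrix is monotone in its entries, so $\lambda_w\le\lambda_v$ when $0\le w\le v$. One value of $b$ therefore serves for each group and each further selection on the same join.

## 4. Proofs

The method is to trade sample size against the order of a moment, one table at a time.

A *scheme* is a finite family $L=(L_x)$ of nonnegative random variables of mean one on a finite probability space. For an order $\gamma\in(0,\infty)\setminus\{1\}$ and a random variable $H\ge0$, define
$$S_\gamma(H;x)=E[H^sL_x]^{1/s},\qquad s=1-1/\gamma.$$
This is a power mean of $H$ under the probability measure $L_x\,dP$. It is zero if $s<0$ and $H$ vanishes with positive probability under that measure.

Let $L$ and $L'$ be schemes with the same index set, and let $\alpha\le\beta$. We write
$$(L,\beta)\to(L',\alpha)$$
if for every $H\ge0$ on the space of $L$ there is an $H'\ge0$ on the space of $L'$ such that
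$$E[H']\le E[H]\qquad\text{and}\qquad S_\alpha(H';x)\ge S_\beta(H;x)\quad\text{for all }x.\tag{4.1}$$
For Gaussian location families, the corresponding relation follows from Borell's reverse hypercontractive inequality [4], with $H'$ a conditional expectation of $H$. For sampling we construct $H'$ directly.

The *product* of schemes $L^1,\dots,L^K$ is the scheme $L_x=\prod_kL^k_{x_k}$, with independent factors. The following argument is the one customary for hypercontractive inequalities.

**Proposition 1.** *If $(L^k,\beta)\to(L'^k,\alpha)$ for each $k$, then the same relation holds for the products.*

*Proof.* It suffices to treat two factors. Put $s=1-1/\beta$ and $s'=1-1/\alpha\le s$. Given $H(\omega_1,\omega_2)$, apply the first relation for each fixed $\omega_2$ to obtain $F(\omega_1',\omega_2)$. Apply the second relation to $F$ for each fixed $\omega_1'$ to obtain $H'(\omega_1',\omega_2')$. Then $E[H']\le E[F]\le E[H]$.

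Let $\|\cdot\|_{s,k}$ denote the power mean in the $k$th variable under the measure indexed by $x_k$. Then
$$S_\alpha(H';x)\ge\big\|\,\|F\|_{s,2}\big\|_{s',1}\ge\big\|\,\|F\|_{s',1}\big\|_{s,2}\ge S_\beta(H;x).$$
If $s'>0$, the middle step is Minkowski's inequality for $F^{s'}$ with exponent $s/s'\ge1$. If $s'<0$, it is the reverse Minkowski inequality with exponent $s/s'\le1$. Zeros of $F$ are handled by continuity. □

The next two propositions convert (4.1) into moment bounds. In them, $v(x)\ge0$ are weights with sum $\mu>0$. We write $Y(v)=\sum_xv(x)L_x$ and $Y'(v)=\sum_xv(x)L'_x$, and abbreviate these to $Y$ and $Y'$.

**Proposition 2.** *Suppose that $(L,\beta)\to(L',2)$. Define $Ag(x)=\sum_yE[L'_xL'_y]v(y)g(y)$ on the support of $v$. For every $g>0$,*
$$E[Y^\beta]\le\sum_xv(x)\big(Ag(x)/g(x)\big)^{\beta-1}.$$
*In particular, $E[Y^\beta]\le\mu\lambda^{\beta-1}$, where $\lambda$ is the largest eigenvalue of $A$.*

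*Proof.* Set $q=\beta/(\beta-1)$ and $u(x)=E[Y^{\beta-1}L_x]$. Applying (4.1) to $H=Y^\beta$ gives $W=\sqrt{H'}$ with
$$E[W^2]\le E[Y^\beta]\qquad\text{and}\qquad u(x)^q\le E[WL'_x]^2.$$
We now use the Schur test. Let $Z=Y'(gv)$, so that $E[ZL'_x]=Ag(x)$. If $v(x)>0$, then $Z>0$ wherever $L'_x>0$, and the Cauchy–Schwarz inequality gives
$$u(x)^q\le Ag(x)\,E[W^2L'_x/Z].$$
Multiply by $v(x)g(x)/Ag(x)$ and sum over $x$ to obtain $\sum vu^qg/Ag\le E[W^2]$. By Hölder's inequality,
$$E[Y^\beta]=\sum vu\le E[Y^\beta]^{1/q}\Big(\sum v\,(Ag/g)^{\beta-1}\Big)^{1/\beta}.$$
This is the first assertion. For $b>\lambda$, the positive vector $g=\sum_{j\ge0}(A/b)^j\mathbf 1$ satisfies $Ag\le bg$. Letting $b\downarrow\lambda$ gives the second. □

**Proposition 3.** *Suppose that $(L,\beta)\to(L',\alpha)$.*

(a) *Let $\alpha<1<\beta$ and $b>0$. There are weights $0\le w\le v$ such that $E[Y(w)^{\beta-1}L_x]\le b^{\beta-1}$ whenever $w(x)>0$, and*
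$$\mu-\sum_xw(x)\le\frac{c\mu}b+\frac{E[(Y'-c)_+]}{1-\alpha}\qquad\text{for all }c>0.$$
*These weights satisfy $E[Y(w)^\beta]\le\mu b^{\beta-1}$.*

(b) *If $E[Y^{\beta-1}L_x]$ is constant on the support of $v$, then*
$$E[(Y/\mu)^\beta]^{1/(\beta-1)}\le E[(Y'/\mu)^\alpha]^{1/(\alpha-1)}.$$

*Proof.* (a) As in the construction of an equilibrium measure, let $w$ maximize
$$\beta b^{\beta-1}\sum_xw(x)-E[Y(w)^\beta]$$
subject to $0\le w\le v$. Put $u(x)=E[Y(w)^{\beta-1}L_x]$. The first-order conditions say that $u\le b^{\beta-1}$ where $w>0$, and $u\ge b^{\beta-1}$ where $w<v$. Thus $H=Y(w)^\beta$ has $E[H]=\sum wu\le\mu b^{\beta-1}$, and $S_\beta(H;x)\ge b^\beta$ where $w(x)<v(x)$.

Take $H'$ from (4.1), and set $a=1/\alpha-1$, $Z=Y'(v-w)$, and $\delta=E[Z]$. Then $H'>0$ wherever $Z>0$, and $E[Z(H')^{-a}]\le\delta b^{-a\beta}$. Hölder's inequality yields
$$E[Z^\alpha]\le E[Z(H')^{-a}]^\alpha\,E[H']^{1-\alpha}\le\delta^\alpha(\mu/b)^{1-\alpha}.$$
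Since $Z\le Y'$, we have $Z\le c^{1-\alpha}Z^\alpha+(Y'-c)_+$. Therefore
$$\delta\le\delta^\alpha(c\mu/b)^{1-\alpha}+E[(Y'-c)_+]\le\alpha\delta+(1-\alpha)c\mu/b+E[(Y'-c)_+].$$
Rearranging proves (a).

(b) Scale so that $\mu=1$, and take $H=Y^\beta$. The constant in the hypothesis must equal $E[Y^\beta]$. Hence $S_\beta(H;x)=E[H]\,E[Y^\beta]^{1/(\beta-1)}$ on the support of $v$. Take $H'$ from (4.1) and put $s'=1-1/\alpha$. Then
$$E[H]\,E[Y^\beta]^{1/(\beta-1)}\le E[(H')^{s'}Y']^{1/s'}\le E[H']\,E[(Y')^\alpha]^{1/(\alpha-1)}.$$
The first inequality holds because the middle term is a power mean of the numbers $S_\alpha(H';x)$. The second is Hölder's inequality, in reverse form when $\alpha<1$. Now use $E[H']\le E[H]$. □

We next compare two schemes on a single table $\Lambda$.

* In $D^n$, draw $X_1,\dots,X_n$ uniformly with replacement, and set $L_x=|\Lambda|\,\#\{i:X_i=x\}/n$. For a symmetric function $h$ of the draws, $E[hL_x]=E[h\mid X_1=x]$.
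* In $C^\rho$, the outcome is a blank $*$ with probability $1-\rho$, and is otherwise a uniform point $X$. Set $L_x=1$ on a blank and $L_x=|\Lambda|\mathbf 1\{X=x\}$ otherwise. Then $E[WL_x]=(1-\rho)W(*)+\rho W(x)$.

**Lemma 1.** *If $\beta\ge2$ and $\rho=1-(1-1/n)^{\beta/2}$, then $(D^n,\beta)\to(C^\rho,2)$.*

*Proof.* Let $q=\beta/(\beta-1)\in(1,2]$, $h=H^{1/q}$, and $u(x)=E[hL_x]$, so that $S_\beta(H;x)=u(x)^q$. Symmetrizing $h$ preserves $u$ and does not increase $E[h^q]$. We may therefore assume that $h$ is symmetric. Leaving aside $h=0$, we may also scale so that $E[h]=E[u]=1$.

Latała and Oleszkiewicz [15] show that, for $1\le q\le2$, the functional $Z\mapsto E[Z^q]-E[Z]^q$ is convex on nonnegative random variables. Let $h_j=E[h\mid X_1,\dots,X_j]$. Regard $h_j$ as a function of $X_j$, and note that its average over $X_1,\dots,X_{j-1}$ is $u(X_j)$. Convexity gives
$$E[h_j^q]-E[h_{j-1}^q]\ge E[u^q]-1.$$
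Sum over $j$, and put $g=u^{q/2}$. Because $E[g^{2/q}]=1$, the result can be written as
$$E[H]\ge1+E[\psi(g)],\qquad\psi(z)=n(z^2-1)-q(n-1)(z^{2/q}-1).\tag{4.2}$$

Let $\ell(z)=1+(z-1)/\rho$. Define $W(*)=1$, $W(x)=\ell(g(x))_+$, and $H'=W^2$. Then $1-\rho+\rho W(x)\ge g(x)$, so $S_2(H';x)\ge u(x)^q$. Moreover,
$$E[H']=1+E[\chi(g)],\qquad\chi(z)=\rho\big(\ell(z)_+^2-1\big).$$
By (4.2), it remains to show that $\chi\le\psi$ on $[0,\infty)$. The two functions coincide when $n=1$, so let $n\ge2$. Both vanish at $1$, and
$$\tfrac12\chi'(z)=\ell(z)_+,\qquad\tfrac12\psi'(z)=nz-(n-1)z^{1-2/\beta}.$$
The function $\psi'/2$ is convex, is nonpositive on $(0,1-\rho]$, and agrees with the line $\ell$ at $1-\rho$ and at $1$. It therefore lies below $\ell_+$ on $(0,1]$ and above $\ell_+$ on $[1,\infty)$. Integrating from $1$ gives $\chi\le\psi$. □

**Lemma 2.** *If $0<\alpha<1$ and $\rho=\alpha/(2m)$, then $(C^\rho,2)\to(D^m,\alpha)$.*

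*Proof.* Put $a=1/\alpha-1$ and $\kappa=(1+2a)/3$, so that $1+3\kappa=2/\alpha$. Let $Q(t)=1+2t+(1+\kappa)t^2$, which is positive. The derivative of $Q(t)^a(1-2at+2a\kappa t^2)$ is
$$4a(a+1)\kappa(1+\kappa)\,t^3Q(t)^{a-1}.$$
That function is thus smallest at $t=0$, which gives
$$Q(t)^{-a}\le1-2at+2a\kappa t^2\qquad\text{for all real }t.\tag{4.3}$$
(As $a\to0$, this becomes the inequality $e^{z-z^2/6}\le1+z+z^2/3$ used by Delyon [5].)

Let $\tau$ be a random variable of mean zero, and set $V=1+2\kappa E[\tau^2]$. Then $Q(\tau)+V-1\ge VQ(\tau/V)$. By (4.3),
$$E\Big[\big(Q(\tau)+2\kappa E[\tau^2]\big)^{-a}\Big]\le V^{-a}\Big(1+a\frac{V-1}{V^2}\Big)\le1,\tag{4.4}$$
where the last step uses $V^a\ge1+a\ln V\ge1+a(V-1)/V$.

Given $H=W^2$, set $f(x)=(1-\rho)W(*)+\rho W(x)$, so that $S_2(H;x)=f(x)^2$. Let $\bar f$ and $\sigma^2$ be the mean and variance of $f$ on $\Lambda$. By convexity of the square, $\bar f^2+\sigma^2/\rho\le E[H]$. If $\sigma=0$, take $H'=\bar f^2$. Otherwise set
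$$d_i=f(X_i)-\bar f,\qquad M_j=\bar f+\sum_{i\le j}d_i,\qquad U_j=M_j^2+\kappa\sum_{i\le j}(d_i^2+2\sigma^2),$$
and take $H'=U_m$. This is a symmetric function of the draws, and
$$E[H']=\bar f^2+m(1+3\kappa)\sigma^2=\bar f^2+\sigma^2/\rho\le E[H].$$

For $j\ge2$, condition on $X_1,\dots,X_{j-1}$ and put $\tau=M_{j-1}d_j/U_{j-1}$. Since $M_{j-1}^2\le U_{j-1}$, we have $\tau^2\le d_j^2/U_{j-1}$. Hence
$$U_j/U_{j-1}\ge Q(\tau)+2\kappa E[\tau^2].$$
By (4.4), the sequence $(U_j^{-a})_{j\ge1}$ is a supermartingale. Finally, $U_1\ge f(X_1)^2$, so
$$S_\alpha(H';x)=E[U_m^{-a}\mid X_1=x]^{-1/a}\ge f(x)^2.\qquad\square$$

*Proof of Theorem 1.* Let $L$ be the product of the schemes $D^{n_k}$ and $L'$ the product of the schemes $C^{\rho_k}$. Lemma 1 and Proposition 1 give $(L,\beta)\to(L',2)$. With the weights $v(x)/|\Lambda|$, we have $Y=Y_{\mathbf n}$. Also
$$E[L'_xL'_y]=\prod_k\big(1-\rho_k+\rho_k|\Lambda_k|\mathbf 1\{x_k=y_k\}\big),$$
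so that $Ag=T_\rho(gv)$. Proposition 2 with $g=1$ gives (1.4), and its last assertion gives (1.5). □

*Proof of Theorem 2.* If $f=\sum_If_I$ is the orthogonal (Hoeffding) decomposition of a function on $\Lambda$, then
$$E[f\,T_\rho f]=\sum_{I\subseteq\{1,\dots,K\}}E[f_I^2]\prod_{k\in I}\rho_k.$$
By (1.2), $\lambda$ is nondecreasing in each coordinate and $\theta\mapsto\lambda(\theta\rho)$ is convex. Since $\lambda(0)=\mu$,
$$\lambda(\theta\rho)\le\mu+\theta(b-\mu)\qquad\text{for }0\le\theta\le1.$$
Let $2\le\beta\le2r$ and $\theta=\beta/(2r)$. Then $1-(1-1/n_k)^{\beta/2}\le\beta/(2n_k)\le\theta\rho_k$, and (1.5) gives
$$E[Y_{\mathbf n}^\beta]\le\mu\Big(\mu+\frac{\beta(b-\mu)}{2r}\Big)^{\beta-1}.\tag{4.5}$$
This implies (1.6) for $\beta\ge2$. For $1\le\beta\le2$, Hölder's inequality and the second-moment case of (4.5) give
$$\|Y_{\mathbf n}\|_\beta\le\mu^{1/\beta}\Big(\mu+\frac{b-\mu}r\Big)^{1-1/\beta}\le\mu+\Big(1-\frac1\beta\Big)\frac{b-\mu}r,$$
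and $1-1/\beta\le\beta/2$. For $\beta<1$, we have $\|Y_{\mathbf n}\|_\beta\le\mu$.

Markov's inequality with $\beta=2r$ gives the first tail bound. With $\beta=rt/(b-\mu)$, it gives
$$P\{Y_{\mathbf n}\ge\mu+t\}\le\Big(\frac{\mu+t/2}{\mu+t}\Big)^\beta.$$
Now (1.7) follows from $\ln(y/z)\ge2(y-z)/(y+z)$ for $y\ge z>0$.

We also justify the remark after the theorem. By convexity, $(\lambda(\theta,\dots,\theta)-\mu)/\theta$ decreases as $\theta\downarrow0$. At $\theta=0$ the eigenvalue $\mu$ is simple, with eigenvector $g=1$. The limit is therefore $\sum_kE[v_{\{k\}}^2]/\mu$, which equals $\lim_nn\operatorname{Var}[Y_n]/\mu$. □

*Proof of Theorem 3.* Let $L$ be the product of the schemes $C^{\rho_k}$ and $L'$ the product of the schemes $D^{m_k}$. Lemma 2 and Proposition 1 give $(L,2)\to(L',\alpha)$. Identifying a function $w$ with the weights $w(x)/|\Lambda|$, we have $Y'=Y_{\mathbf m}$ and $E[Y(w)L_x]=T_\rho w(x)$.

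Proposition 3(a) supplies a function $w$ that satisfies (1.9) and has $T_\rho w\le b$ on its support. Thus $\lambda_w(\rho)\le b$ by (1.3), and (1.10) follows from Theorem 2.

If $v$ is homogeneous, then $T_\rho v$ is constant on the support of $v$, with value $E[Y^2]/\mu$. Part (b) follows from (1.3) and Proposition 3(b). □

*Proof of Theorem 4.* We imitate the random energy model. Choose $\theta\in(0,1)$ with $\theta\beta>R$. For integers $M$ and $m$, set $J=\lfloor2\theta m\ln M\rfloor$. Take $K=MJ$ copies of the table $\{0,1\}$, divided into $M$ groups of size $J$. Let $v_i$ equal $2^J$ if all coordinates in group $i$ are $1$, and $0$ otherwise. Set $v=M^{-1}\sum_iv_i$, so that $\mu=1$.

The variables $Z_{i,n}=Y_n(v_i)$ are independent over $i$. Each is a product of $J$ independent copies of $2\,\mathrm{Bin}(n,1/2)/n$, whose moment of order $\gamma\ge1$ is $1+\gamma(\gamma-1)/(2n)+o(1/n)$. Hence, for fixed $M$,
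$$E[Z_{i,n}^\gamma]\to M^{\theta\gamma(\gamma-1)/R'}\qquad\text{as }m\to\infty\text{ and }n/m\to R'.\tag{4.6}$$
Choose $\gamma\in(1,2]$ with $\theta\gamma<1$. The von Bahr–Esseen inequality [3] bounds the $\gamma$th absolute moment of a sum of independent centered variables by twice the sum of their $\gamma$th absolute moments. With (4.6) for $R'=1$, it gives
$$\limsup_{m\to\infty}E|Y_m-1|^\gamma\le4M^{(\gamma-1)(\theta\gamma-1)}.\tag{4.7}$$

Now let $n=\lceil Rm\rceil$, and let $0\le w\le v$ with $E[w]\ge1/2$. Write $w=\sum_iw_i$, where $w_i=wv_i/(Mv)$ and $0/0=0$. The conditional mean of $Z_{i,n}^{\beta-1}$, given that the first draws equal $x$, is the same for all $x$ in the support of $v_i$. Therefore
$$E[Y_n(w_i)Z_{i,n}^{\beta-1}]=E[w_i]\,E[Z_{i,n}^\beta].$$
Hölder's inequality then gives $E[Y_n(w_i)^\beta]\ge E[w_i]^\beta E[Z_{i,n}^\beta]$, and so
$$E[Y_n(w)^\beta]\ge\sum_iE[Y_n(w_i)^\beta]\ge2^{-\beta}M^{1-\beta}E[Z_{1,n}^\beta].$$
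By (4.6), the right side tends to $2^{-\beta}M^{(\beta-1)(\theta\beta/R-1)}$. As $M\to\infty$, this quantity tends to infinity and the right side of (4.7) tends to zero. It remains to take $M$ large and then $m$ large. □

For Theorem 5, let $G^o$ be the scheme with $L_0=1$ and $L_1=\xi/\pi$, where $\xi$ is an indicator with mean $\pi$ and odds $o$. In the next proof only increasing functions of $\xi$ need attention. Nourdin, Peccati, and Yang [16] use monotonicity in a related way to obtain hypercontractivity on Poisson space.

**Lemma 3.** *If $0<\alpha\le\beta$ and $\alpha,\beta\ne1$, then $(G^{\beta o},\beta)\to(G^{\alpha o},\alpha)$.*

*Proof.* We may assume that $E[H]=1$. Let $y=H(1)=S_\beta(H;1)$. If $y\le1$, take $H'=1$. Suppose then that $y>1$.

For $s\le1-1/\beta$, set $q=(1-s)/o$, $\pi=1/(1+q)$, and $z=1-(y-1)/q$. Let $Z$ equal $y$ with probability $\pi$ and $z$ otherwise. Then $E[Z]=1$. At $s=1-1/\beta$ we have $Z=H$, and $z>0$ for all smaller $s$. Take $H'$ to be $Z$ at $s=1-1/\alpha$.

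It suffices to show that $\Phi(s)=s^{-1}\ln E[Z^s]$, extended by continuity at $s=0$, is nonincreasing. Here the law of $Z$ varies with $s$. We have
$$\frac{dq}{ds}=-\frac q{1-s},\qquad\frac{\partial}{\partial q}E[Z^s]=\frac{z^s-y^s+sz^{s-1}(y-z)}{(1+q)^2}.$$
Put $h=\ln(y/z)>0$ and $\operatorname{Ent}F=E[F\ln F]-E[F]\ln E[F]$. For $s\ne0$, it follows that
$$E[Z^s]\,\Phi'(s)=\frac{\operatorname{Ent}Z^s}{s^2}-\pi(1-\pi)z^s\int_0^h\frac{e^u-e^{su}}{1-s}\,du.\tag{4.8}$$

The entropy equals $\pi(1-\pi)(y^s-z^s)^2$ times the second divided difference of $t\ln t$ at the points $z^s$, $E[Z^s]$, and $y^s$. This divided difference is monotone in the middle point, because the third derivative of $t\ln t$ is negative. Moving the middle point to one of the two ends gives, with $\tau=e^{sh}$,
$$\operatorname{Ent}Z^s\le\pi(1-\pi)z^s\max\{\tau\ln\tau-\tau+1,\ \tau-1-\ln\tau\}.$$
After division by $s^2$, the two entries of the maximum are
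$$\int_0^hue^{su}\,du\qquad\text{and}\qquad\int_0^h\frac{e^{su}-1}s\,du.$$
For the convex function $t\mapsto e^{tu}$, these integrands are the slope at $s$ and the slope of the chord between $s$ and $0$. Each is at most the slope of the chord between $s$ and $1$, which is the integrand in (4.8). Hence $\Phi'\le0$. □

*Proof of Theorem 5.* Identify subsets of $\{1,\dots,K\}$ with points of $\{0,1\}^K$, and let $G^{\mathbf o}$ be the product of the schemes $G^{o_i}$. For this scheme, $Y=B_{\mathbf o}$. By Proposition 1, Lemma 3 holds for these products.

For (a), apply Proposition 2 with $g=1$ to $(G^{\mathbf o},\beta)\to(G^{2\mathbf o/\beta},2)$, noting that
$$E[L'_xL'_y]=\prod_{i\in x\cap y}\Big(1+\frac\beta{2o_i}\Big).$$
For (b), apply Proposition 3(a) to $(G^{\beta\mathbf o/\alpha},\beta)\to(G^{\mathbf o},\alpha)$. For (c), apply Proposition 3(b) to $(G^{\beta\mathbf o},\beta)\to(G^{\alpha\mathbf o},\alpha)$. Its constancy hypothesis holds by homogeneity. □

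## References

[1] T. D. Ahle, Sharp and simple bounds for the raw moments of the binomial and Poisson distributions, *Statist. Probab. Lett.* **182** (2022), 109306.

[2] J. Ai, Y. Chen, O. Kuželka, and Y. Wang, Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics, arXiv:2611.10551, 2026.

[3] B. von Bahr and C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, *Ann. Math. Statist.* **36** (1965), 299–303.

[4] C. Borell, Positivity improving operators and hypercontractivity, *Math. Z.* **180** (1982), 225–234.

[5] B. Delyon, Exponential inequalities for sums of weakly dependent variables, *Electron. J. Probab.* **14** (2009), 752–779.

[6] E. Giné, R. Latała, and J. Zinn, Exponential and moment inequalities for U-statistics, *in* "High Dimensional Probability II," pp. 13–38, Birkhäuser, 2000.

[7] P. J. Haas, "Hoeffding Inequalities for Join-Selectivity Estimation and Online Aggregation," IBM Research Report RJ 10040, 1996, revised 1999.

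[8] P. J. Haas, J. F. Naughton, S. Seshadri, and A. N. Swami, Selectivity and cost estimation for joins based on random sampling, *J. Comput. System Sci.* **52** (1996), 550–569.

[9] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13–30.

[10] S. Janson, K. Oleszkiewicz, and A. Ruciński, Upper tails for subgraph counts in random graphs, *Israel J. Math.* **142** (2004), 61–92.

[11] J.-P. Kahane, Sur le chaos multiplicatif, *Ann. Sci. Math. Québec* **9** (1985), 105–150.

[12] P. Keevash, N. Lifshitz, E. Long, and D. Minzer, Hypercontractivity for global functions and sharp thresholds, *J. Amer. Math. Soc.* **37** (2024), 245–279.

[13] N. Keller, N. Lifshitz, and O. Marcus, Sharp hypercontractivity for global functions, arXiv:2307.01356, 2023.

[14] J. H. Kim and V. H. Vu, Concentration of multivariate polynomials and its applications, *Combinatorica* **20** (2000), 417–434.

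[15] R. Latała and K. Oleszkiewicz, Between Sobolev and Poincaré, *in* "Geometric Aspects of Functional Analysis," Lecture Notes in Math. 1745, pp. 147–168, Springer, 2000.

[16] I. Nourdin, G. Peccati, and X. Yang, Restricted hypercontractivity on the Poisson space, *Proc. Amer. Math. Soc.* **148** (2020), 3617–3632.

[17] W. Schudy and M. Sviridenko, Concentration and moment inequalities for polynomials of independent random variables, arXiv:1104.4997, 2011.
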